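# Local Is Enough: Minimax Power Control in Large Networks with Arbitrarily Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power control should give every link of a wireless network its required quality of service (QoS) with as little power as possible. When channels vary arbitrarily, the no-regret property of the Foschini–Miljanic scheme compares each link with its own alternatives, the interference being held fixed. In this paper, we compare with what the whole network could have done. We fix any known per-link QoS specification that is preserved when interference decreases, and assume only that some clairvoyant joint power trajectory meets it. We show that one local rule is exactly minimax optimal: transmit at the least power consistent with the specification and with your own past interference. In the worst case over channels and network sizes, no centralized controller that knows all past gains does better. This holds for every monotone, upper semicontinuous measure of a link's SINR sequence (concave, if the controller may randomize). We then compute the optimum in two cases. Against a fixed profile that meets the SINR targets on average, with bounded interference and a long horizon, the best competitive ratio tends to $1+\ln R$ as the number $K$ of links grows, where $R$ is the power range. If instead $R\ge Ke^K$, the best centralized ratio is within $1$ of $(\ln K)/e$. Against a moving benchmark with bounded slew rate and backlog, and for large enough $R$, the optimal long-run throughput obeys an explicit area law, tight up to one slot of traffic in the backlog.**

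## I. Introduction

Distributed power control rests on a fact about static networks: if a central planner can meet all signal to interference-plus-noise ratio (SINR) targets, then the links can meet them on their own, with minimal power. Foschini and Miljanic [1] proved this for what is now called the FM scheme, and Yates [2] traced it to the monotonicity of interference. Later work treats ergodic channels [3], time-varying gains with bounded measurement errors [4], and noisy feedback in more general games [5].

Stiakogiannakis, Mertikopoulos and Touati [6] asked what remains when channels and requirements vary arbitrarily. They proved that the FM dynamics have no regret, and later obtained no-regret policies for multi-carrier systems [7]. These guarantees are unilateral: a link is compared with a fixed power facing the interference that actually occurred. But that interference is produced by the algorithm itself, so every link can have no regret while all powers diverge. The time-varying version of the classical question therefore remains. If the network *could* have met its requirements, how close can the links come on their own, and would a central controller do better?

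In this paper, we answer this question in the worst case over network sizes. Our results are as follows.

1. **A local rule is minimax optimal** (Theorem 1). For any per-link specification that is monotone in the interference, an explicit local rule never uses more power than any benchmark that meets it. In a large enough network, every SINR sequence that this rule can suffer can also be forced, up to a factor $1+\varepsilon$, on a centralized controller that knows all past gains. For randomized controllers this holds in expectation.

2. **The price of hindsight** (Theorem 2). Against fixed profiles under bounded interference, the optimal long-horizon ratio for the average inverse SINR is at most $1+\min\{\ln R,(\ln K)/e\}$. The first bound is exact as $K\to\infty$, and the second is within $1$ of exact when $R\ge Ke^K$. In large networks, no scheme has no regret in this sense.

3. **An area law** (Theorem 3). Suppose that a benchmark keeps all queues below $B$ while changing its log-powers by at most $v$ per slot. We characterize the worst-case SINR distributions up to additive terms in $B$. For fixed profiles and Shannon rates, no regret is attainable uniformly in $K$ if and only if $B$ is sublinear in the horizon. With two carriers and a large power range, it is unattainable even for $B=0$.

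Our comparison is a form of policy regret [8]. In general online learning, benchmarks that are feasible only on average cannot be matched [9], while benchmarks that are feasible on short windows can be approached centrally [10], [11]. Buchbinder et al. [12] give a competitive analysis of a different problem, spending a battery over an arbitrary channel. The closest result to Theorem 2 is the centralized $O(\log K)$ ratio of Kesselheim and Singla [13] for vector costs. For general fractional load balancing the optimal ratio is about $\ln K$ [14], [15], so power control is easier by exactly a factor $e$ at leading order.

Several ideas are borrowed. The reweighting of links by their accumulated loss comes from [13], and nested lower-bound instances come from [14]. Our local rule is a relative of the closure algorithm of learning theory [16], and its power bound extends the monotone argument of [2]. Optimality for many objectives at once was recently proved for water-filling in online allocation [15]. We know of no earlier exact equivalence between local and centralized power control under arbitrary variation.

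### Paper Outline

Section II defines the model and the benchmarks. Section III proves the three theorems and their consequences. Section IV evaluates the resulting formulas.

## II. System Model and Problem Formulation

Consider links $\mathcal K=\{1,\dots,K\}$ and slots $t=1,\dots,T$. Powers are normalized to lie in $[1,R]$, where $R>1$, and we write $L=\ln R$. Under the profile $\mathbf p$, the interference and the SINR of link $k$ are

$$I_k(\mathbf p;t)=w_k(t)+\sum_{j\ne k}F_{kj}(t)\,p_j,\qquad \gamma_k(\mathbf p;t)=\frac{p_k}{I_k(\mathbf p;t)}. \tag{1}$$

As in [6], the direct gains and the possibly time-varying SINR targets are absorbed in $F_{kj}(t)\ge0$ and $w_k(t)>0$. A *channel* is an arbitrary sequence $(\mathbf F(t),\mathbf w(t))_{t\le T}$. We write $I_k(t)$ and $\gamma_k(t)$ for the values realized by the policy under study.

Powers are chosen before the current gains are revealed. Under a *local* policy, $p_k(t)$ depends only on the past SINRs of link $k$, or equivalently on $I_k(1),\dots,I_k(t-1)$. A *centralized* policy chooses $\mathbf p(t)$ from all of $(\mathbf F(s),\mathbf w(s))_{s<t}$ and, if it is randomized, from a private seed. It may also depend on $K$.

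Some feasibility assumption is needed, and we allow it to take a general form.

**Definition 1.** A *specification* is a nonempty set $\mathcal B$ of pairs $(q,J)\in[1,R]^T\times(0,\infty)^T$ such that $(q,J)\in\mathcal B$ and $0<J'\le J$ imply $(q,J')\in\mathcal B$. A *benchmark* for a channel is a trajectory $\mathbf q(1),\dots,\mathbf q(T)$ such that

$$\big((q_k(t))_t,\ (I_k(\mathbf q(t);t))_t\big)\in\mathcal B\qquad\text{for every link }k.$$

A channel is *feasible* if it has a benchmark.

Thus $\mathcal B$ lists the acceptable histories of power and interference for one link. A benchmark is chosen with knowledge of the entire channel, and it faces the interference that it generates itself. Policies know $T$ and $\mathcal B$, but not the benchmark. We will study two specifications in detail.

*Hindsight.* Fix $G\ge R$ and require

$$q\text{ is constant},\qquad J(t)\le G\ \text{ for all }t,\qquad \frac1T\sum_{t=1}^T\frac{J(t)}{q}\le1. \tag{2}$$

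For the loss $p-I\ln p$ of [6], the best fixed power is the average interference. Condition (2) asks each link to use at least this power, so it is the joint version of the comparison made there.

*Bounded queues.* Let $u:(0,\infty)\to[0,\infty)$ be a nondecreasing, right-continuous service function, and let $r>0$ be the traffic per slot. Assume that $u(\bar\gamma)\ge r+\theta$ for some $\bar\gamma,\theta>0$. For $v,B\ge0$, require

$$\left|\ln\frac{q(t+1)}{q(t)}\right|\le v,\qquad \sum_{s\in\mathcal I}\left[r-u\!\left(\frac{q(s)}{J(s)}\right)\right]\le B \tag{3}$$

for every $t<T$ and every interval $\mathcal I$ of slots. We call the sum in (3) the *deficit* on $\mathcal I$. The second condition says that an initially empty queue never exceeds $B$. Note that $v$ limits the benchmark's powers and puts no limit on how fast the gains change.

Finally, a *score* is a nondecreasing, upper semicontinuous function $S:(0,\infty)^T\to\mathbb R$ of a link's SINR sequence. Examples are the average rate and the negatives of the outage frequency, the peak backlog and the average inverse SINR. The *guarantee* of a policy is the infimum of $\mathbb E\,S(\gamma_k(1),\dots,\gamma_k(T))$ over all $K$, all feasible channels and all links $k$.

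## III. Power Control and Network Regret

We first identify an optimal policy for every specification and score. We then evaluate it for (2) and (3).

### A. The least consistent power

Let $\mathcal J$ be the set of sequences $J$ such that $(q,J)\in\mathcal B$ for some $q$. A *$t$-witness* for $J$ is a pair $(q,J')\in\mathcal B$ with $J'(s)=J(s)$ for all $s<t$. Define

$$\pi_t(J)=\inf\{q(t):(q,J')\text{ is a $t$-witness for }J\},\qquad \Gamma_t(J)=\frac{\pi_t(J)}{J(t)}, \tag{4}$$

with $\inf\emptyset=R$. Since $\pi_t(J)$ depends only on $J(1),\dots,J(t-1)$, the *least consistent power* rule

$$p_k(t)=\pi_t(I_k) \tag{LC}$$

is a local policy. It depends neither on $K$ nor on the score.

**Theorem 1.** *Let $\mathcal B$ be any specification.*

*(a) Suppose that all links follow (LC) on a feasible channel. Then $\mathbf p(t)\le\mathbf q(t)$ for every benchmark $\mathbf q$ and every $t$. Moreover, $I_k\in\mathcal J$ and $\gamma_k(t)=\Gamma_t(I_k)$ for every $k$.*

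*(b) Let $J\in\mathcal J$, $\varepsilon>0$ and $K>T$. For every deterministic centralized policy, there is a feasible channel on which at least $K-T$ links satisfy*

$$\gamma_k(t)\le(1+\varepsilon)\,\Gamma_t(J)\qquad\text{for all }t.$$

*(c) Let $J\in\mathcal J$ and $\varepsilon>0$, and let $K$ be large enough in terms of $T,R,\varepsilon$. There are a random feasible channel and a random link $\kappa$, finitely supported and drawn independently of the policy, such that every randomized centralized policy satisfies*

$$\mathbb E\,\gamma_\kappa(t)\le(1+\varepsilon)\,\Gamma_t(J)\qquad\text{for all }t.$$

*Consequently, for every score $S$, the best guarantee of a deterministic centralized policy is*

$$V=\inf_{J\in\mathcal J}S(\Gamma(J)), \tag{5}$$

*and (LC) attains it. If $S$ is concave, randomized centralized policies do no better.*

*Proof:* For (a), fix a benchmark $\mathbf q$, put $J_k(t)=I_k(\mathbf q(t);t)$, and argue by induction on $t$. If $\mathbf p(s)\le\mathbf q(s)$ for all $s<t$, then $I_k(s)\le J_k(s)$ for these $s$. Replacing $J_k(s)$ by $I_k(s)$ for $s<t$ thus turns $(q_k,J_k)$ into a $t$-witness for $I_k$. Hence $p_k(t)\le q_k(t)$. At the end of the induction $I_k\le J_k$, so $I_k\in\mathcal J$.

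The idea behind (b) and (c) is that links with identical histories may have very different benchmark powers. In each slot we remove a few links, commit them to the lowest benchmark power that their history allows, and make them the only interferers.

Choose $\delta>0$ with $(1+\delta)^3\le1+\varepsilon$. For each $t\le T$, choose a $t$-witness $(q^t,J^t)$ for $J$ with $q^t(t)\le(1+\delta)\pi_t(J)$. Choose also $q^{T+1}$ with $(q^{T+1},J)\in\mathcal B$. Give all links a constant noise $w>0$, so small that $w\le J^t(s)$ and $J(t)-w\ge J(t)/(1+\delta)$ for all $s,t\le T$.

Let $n\ge1$ satisfy $K>nT$, and put $\mathcal S_1=\mathcal K$. In slot $t$, select a set $A_t\subset\mathcal S_t$ of $n$ links, as specified below, and put $\mathcal S_{t+1}=\mathcal S_t\setminus A_t$. Set

$$F_{kj}(t)=\frac{J(t)-w}{n\,q^t(t)}\qquad(k\in\mathcal S_{t+1},\ j\in A_t), \tag{6}$$

and let all other cross gains be zero.

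This channel is feasible however the sets are selected. Indeed, assign the trajectory $q^t$ to the links of $A_t$, and $q^{T+1}$ to those of $\mathcal S_{T+1}$. By (6), the latter see the interference sequence $J$. A link of $A_t$ sees $J(s)=J^t(s)$ for $s<t$ and $w\le J^t(s)$ for $s\ge t$. All these histories lie in $\mathcal B$.

Let $\bar p(t)$ be the policy's mean power on $A_t$ in slot $t$. Every $k\in\mathcal S_{T+1}$ satisfies

$$\gamma_k(t)\le\frac{q^t(t)}{J(t)-w}\cdot\frac{p_k(t)}{\bar p(t)}\le(1+\delta)^2\,\Gamma_t(J)\,\frac{p_k(t)}{\bar p(t)}. \tag{7}$$

For (b), take $n=1$ and let $A_t$ consist of a link of $\mathcal S_t$ with the largest power in slot $t$. This is well defined because $\mathbf p(t)$ is determined by the earlier gains. The last ratio in (7) is then at most $1$.

For (c), take $n=\lceil R/\delta\rceil$ and read $A_1,\dots,A_T,\kappa$ off a uniformly random ordering of $\mathcal K$. Condition on the policy's seed, on $A_1,\dots,A_{t-1}$, and on the set $A'=A_t\cup\{\kappa\}$. Then $\mathbf p(t)$ is fixed and $\kappa$ is uniform in $A'$. Since $\sum_{j\in A'}p_j(t)\le(1+R/n)\,n\bar p(t)$, we get

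$$\mathbb E\,\frac{p_\kappa(t)}{\bar p(t)}\le\Big(1+\frac Rn\Big)\,n\,\mathbb E\,\frac{p_\kappa(t)}{\sum_{j\in A'}p_j(t)}=\Big(1+\frac Rn\Big)\frac n{n+1}\le1+\delta. \tag{8}$$

Together with (7), this proves (c).

By (a), the guarantee of (LC) is at least $V$. By (b), that of any deterministic policy is at most $S((1+\varepsilon)\Gamma(J))$. If $S$ is concave, (c) and Jensen's inequality give the same bound for randomized policies. Let $\varepsilon\downarrow0$, use upper semicontinuity, and take the infimum over $J$. ∎

*Remark 1.* Part (a) uses only that interference is nondecreasing in the powers. It therefore holds for the standard interference functions of [2], and when links have different specifications.

### B. The best fixed profile in hindsight

Under (2), the natural loss of link $k$ is

$$\Lambda_k=\frac1T\sum_{t=1}^T\frac1{\gamma_k(t)},$$

and the benchmark achieves $\Lambda_k\le1$ on every link. Fix $K\ge2$, $R$ and $G$. Let $C(K,R)$ be the infimum, over sequences of centralized policies indexed by $T$, of $\limsup_{T\to\infty}\sup\mathbb E\Lambda_k$. The supremum is over feasible channels and links.

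Here the horizon grows while the network stays fixed, so the converses in Theorem 1 do not apply. The next theorem shows that (LC) is still optimal in the limit of large networks, and gives a better centralized policy for small ones.

**Theorem 2.** *Consider the specification (2).*

*(a) The rule (LC) is $p_k(t)=\max\{1,\,T^{-1}\sum_{s<t}I_k(s)\}$. On every feasible channel it gives $\Lambda_k\le1+\ln R+G/T$.*

*(b) A deterministic centralized policy achieves $C(K,R)\le1+(\ln K)/e$.*

*(c) For every $\beta\in(0,1)$ with $K^\beta\le R$,*

$$C(K,R)\ge(1-\beta)\,(1+\beta\ln K-2\beta-1/K). \tag{9}$$

*In particular, $\lim_{K\to\infty}C(K,R)=1+\ln R$.*

*(d) If $R\ge Ke^K$, then $C(K,R)\ge(\ln K)/e$.*

*The lower bounds hold even for randomized policies that see the current gains and may use any positive powers.*

*Proof of (a):* Future interference can be arbitrarily small, so (4) gives the stated formula. Put $z_t=T^{-1}\sum_{s\le t}I_k(s)$. By Theorem 1(a), $z_T\le R$ and $z_t-z_{t-1}\le G/T$. Hence

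$$\Lambda_k=\sum_t\frac{z_t-z_{t-1}}{\max\{1,z_{t-1}\}}\le\int_0^{R}\frac{dz}{\max\{1,z-G/T\}}\le1+\ln R+\frac GT.\qquad∎$$

*Proof of (b):* Work with the log-powers $\mathbf x\in[0,L]^K$ and the losses

$$\ell_k(\mathbf x;t)=w_k(t)e^{-x_k}+\sum_{j\ne k}F_{kj}(t)e^{x_j-x_k}.$$

The function $\ln\ell_k$ is convex, and its gradient has norm at most $2$. Let $\mathbf q$ be a benchmark and put $\mathbf x^*=\ln\mathbf q$. Every profile is at most $R\mathbf q$, so $\ell_k\le RG$. Define

$$z_k(t)=\frac1T\sum_{s\le t}\ell_k(\mathbf x(s);s),\qquad W(z)=\min\big\{K,\ \max\{1,\ e^{ez-1}\}\big\},$$

and let $\omega_k(t)=W(z_k(t-1))$. The policy is projected gradient descent on $[0,L]^K$, with step $T^{-1/2}$ and gradients

$$\mathbf d(t)=\sum_k\omega_k(t)\nabla\ell_k(\mathbf x(t);t).$$

These have norm at most $2K^2RG$. Telescoping $\|\mathbf x(t)-\mathbf x^*\|^2$, as in [17], gives

$$\frac1T\sum_t\langle\mathbf d(t),\mathbf x(t)-\mathbf x^*\rangle\le\frac{KL^2+4K^4R^2G^2}{2\sqrt T}=o(1). \tag{10}$$

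All $o(1)$ terms in this proof are uniform over feasible channels.

The key step uses the convexity of $\ln\ell_k$, which is stronger than that of $\ell_k$. It gives

$$\ell_k(\mathbf x;t)\ln\frac{\ell_k(\mathbf x;t)}{\ell_k(\mathbf x^*;t)}\le\langle\nabla\ell_k(\mathbf x;t),\mathbf x-\mathbf x^*\rangle. \tag{11}$$

Put $a_k(t)=\omega_k(t)\ell_k(\mathbf x(t);t)/T$, $b_k(t)=\ell_k(\mathbf x^*;t)/T$ and $\alpha_k=\sum_ta_k(t)$. By (10) and (11),

$$\sum_k\sum_ta_k(t)\ln\frac{a_k(t)}{\omega_k(t)b_k(t)}\le o(1).$$

Since $\sum_tb_k(t)\le1$, the log-sum inequality gives $\sum_ta_k(t)\ln(a_k(t)/b_k(t))\ge\alpha_k\ln\alpha_k$. Therefore

$$\sum_k\Big[\alpha_k\ln\alpha_k-\sum_ta_k(t)\ln\omega_k(t)\Big]\le o(1).$$

Now $\alpha_k$ and $\sum_ta_k(t)\ln\omega_k(t)$ are Riemann sums of the Lipschitz functions $W$ and $W\ln W$ on $[0,\Lambda_k]\subset[0,RG]$, with mesh at most $RG/T$. Writing $Y(z)=\int_0^zW$, we obtain

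$$\sum_k\Phi(\Lambda_k)\le o(1),\qquad\text{where }\ \Phi(z)=Y(z)\ln Y(z)-\int_0^zW\ln W. \tag{12}$$

We have $\Phi'=W\,(1+\ln(Y/W))$. Put $z^*=(1+\ln K)/e$ and $\zeta=z-(\ln K)/e$. On the three ranges below, $Y/W$ equals $z$, $1/e$ and $\zeta$ respectively. Thus

$$\Phi(z)=\begin{cases}z\ln z,&0\le z\le1/e,\\-1/e,&1/e\le z\le z^*,\\(K-1)/e+K\zeta\ln\zeta,&z\ge z^*.\end{cases}$$

In particular $\Phi\ge-1/e$, so (12) gives $\Phi(\Lambda_k)\le(K-1)/e+o(1)$ for each $k$. Either $\Lambda_k\le z^*$, or $\zeta\ln\zeta\le o(1)$ at $z=\Lambda_k$. In both cases $\Lambda_k\le1+(\ln K)/e+o(1)$. ∎

*Proof of (c) and (d):* Give the links uniformly random distinct ranks $\sigma(k)\in\{1,\dots,K\}$, and let $\kappa$ be the link of rank $1$. In slot $t$, the links of rank at most $n(t)$ are *active*, where $n(t)\ge1$ is deterministic and nonincreasing. Inactive links neither cause nor receive cross interference. All links have noise $w\le1/T$.

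In both constructions, the gains up to and including slot $t$ depend only on the identities and ranks of the links that are inactive at $t$. Given the policy's information, $\kappa$ is therefore uniform among the active links. To bound $\mathbb E[1/\gamma_\kappa(t)]$ from below, it suffices to bound the mean of $1/\gamma_k$ over the active links, for every positive profile. A lower bound on $\mathbb E\Lambda_\kappa$ then holds for at least one ranking.

For (c), let $q_i=(K/i)^\beta\in[1,R]$ for $i\le K$, and let $q_{K+1}=0$. Put

$$Q_n=\sum_{i\le n}q_i\le\frac{nq_n}{1-\beta}.$$

For $n=K,K-1,\dots,1$ in turn, keep $n$ links active during $T_n=\lceil T(q_n-q_{n+1})/R\rceil-1$ slots. During these slots, every cross gain between active links is $(R-w)/Q_n$. We have $\sum_nT_n<T$, and we keep one link active in the remaining slots.

Give the link of rank $i$ the power $q_i$. Its interference never exceeds $R\le G$, and sums to at most $R\sum_{n\ge i}T_n+wT$. Since $R\sum_{n\ge i}T_n<Tq_i$, this is a benchmark if $w$ is small enough.

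Because $p_j/p_k+p_k/p_j\ge2$, the mean of $1/\gamma_k$ over $n$ active links is at least $(n-1)(R-w)/Q_n$. Also, $1-q_{n+1}/q_n\ge\beta/(n+1)$ for $n<K$. Letting $T\to\infty$ gives

$$C(K,R)\ge\sum_{n=1}^K\frac{(n-1)(q_n-q_{n+1})}{Q_n}\ge(1-\beta)\left[1-\frac1K+\beta\sum_{n=1}^{K-1}\frac{n-1}{n(n+1)}\right].$$

The last sum equals $\sum_{n\le K}1/n-2+1/K\ge\ln K-2$, which proves (9). Taking $\beta=\ln R/\ln K$ and using (a) gives the limit.

For (d), we use the inequality $(n!)^{1/n}\ge(n+1)/e$, familiar from proofs of Carleman's inequality. It follows from $(n+1)^n/n!=\prod_{i\le n}(1+1/i)^i\le e^n$.

Place the links on a ring, with indices modulo $K$, and put $\mu=(K!)^{1/K}$. Define a profile by

$$\frac{q_{k-1}}{q_k}=\frac{\sigma(k)}\mu,\qquad\min_kq_k=1.$$

These ratios have product $1$, so the definition is consistent. Each is at most $e$, so $q_k\le e^K\le R$.

Let $n(t)=\min\{K,\lfloor T/t\rfloor\}$. When $n(t)\ge2$, each active link $k$ hears only its nearest active predecessor $j$ on the ring. We have

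$$\frac{q_j}{q_k}=\sigma(k)\,\eta_k,\qquad\text{where }\ \eta_k=\frac1\mu\prod_{i\text{ strictly between }j\text{ and }k}\frac{\sigma(i)}\mu .$$

The number $\eta_k$ involves only inactive links, so we may set $F_{kj}(t)=(1-w)/\eta_k$.

Under $\mathbf q$, link $k$ has $I_k/q_k\le(1-w)\sigma(k)+w$ in at most $T/\sigma(k)$ slots, and $I_k/q_k\le w$ in the others. The average is at most $1$, and $I_k\le Ke^K\le G$. Thus $\mathbf q$ is a benchmark.

With $n\ge2$ active links, the ratios $q_j/q_k$ multiply to $1$ around the active ring, and so do the ratios $p_j/p_k$. The product of the terms $F_{kj}p_j/p_k$ is therefore $(1-w)^nn!$, for every profile. By the AM–GM inequality, the mean of $1/\gamma_k$ over the active links is at least $(1-w)(n+1)/e$. The fraction of slots with $n(t)=n$ tends to $1/(n(n+1))$ for $n<K$, and to $1/K$ for $n=K$. Hence

$$C(K,R)\ge\sum_{n=2}^{K-1}\frac1{en}+\frac{K+1}{eK}=\frac1e\sum_{n=1}^K\frac1n\ge\frac{\ln K}e.\qquad∎$$

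*Remark 2.* Taking $\beta=\min\{1/2,\ln R/\ln K\}$ in (9) gives, for all $K\ge2$ and $R>1$,

$$\tfrac14\min\{\ln K,\ln R\}-\tfrac12\ \le\ C(K,R)\ \le\ 1+\min\{(\ln K)/e,\ \ln R\}.$$

The proofs of (c) and (d) apply at each instant to piecewise constant gains. They therefore also cover continuous-time dynamics, including both versions of FM in [6]. The unilateral no-regret property of those dynamics does not extend to joint profiles.

### C. Moving benchmarks and bounded queues

We now consider (3). For a finite list of SINR values $\gamma_1,\dots,\gamma_N$, define its *service curve*

$$U(y)=\frac1N\sum_{i=1}^Nu(e^y\gamma_i),\qquad y\ge0.$$

This is the mean service that would result from a boost of $y$ in log-SINR. The next theorem identifies the quantity that can be controlled: the area between this curve and the traffic level $r$. Its worst-case value is essentially $vB$.

**Theorem 3.** *Consider the specification (3).*

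*(a) Suppose that all links follow (LC) on a feasible channel. For every link and every window of $N$ consecutive slots, the service curve satisfies $U(L)\ge r-B/N$ and*

$$\int_0^h\big(r-U(y)\big)\,dy\le(B+r)\Big(v+\frac{L+h}N\Big)\qquad\text{for all }h>0. \tag{13}$$

*(b) Let $v>0$. Let $g(t)>0$ have period $m$, and let $U$ be its service curve over one period. Suppose that, for some $h\in[0,L]$,*

$$U(h)\ge r,\qquad\int_0^h[r-U(y)]_+\,dy\le v\big(B-2(m-1)r\big). \tag{14}$$

*Put $H=\lceil\max\{h/v,\,B/\theta,\,1\}\rceil$. For every $K>H$, every $T$, every $\varepsilon>0$ and every deterministic centralized policy, there is a feasible channel on which, in each slot $t$, all but at most $H$ links have SINR at most $(1+\varepsilon)g(t)$.*

Unlike in Theorem 1, the network size in (b) does not depend on the horizon.

*Proof of (a):* By Theorem 1(a), a link suffers no more interference than under a benchmark, and its power is at least $1/R$ times the benchmark's. This gives $U(L)\ge r-B/N$.

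Drop the link index. Every $(t+1)$-witness is a $t$-witness, so the slew constraint gives $p(t)\le e^vp(t+1)$. Hence

$$\varphi(t)=\ln p(t)+vt$$

is nondecreasing. It increases by at most $L+vN$ over the window.

Every $t$-witness satisfies $q(s)\le q(t)e^{v(t-s)}$ for $s<t$. Let $q(t)$ decrease to $p(t)$ along witnesses and use the right-continuity of $u$. For every interval $\mathcal I$ that ends before $t$, this gives

$$\sum_{s\in\mathcal I}\Big[r-u\big(\gamma(s)e^{\varphi(t)-\varphi(s)}\big)\Big]\le B. \tag{15}$$

Take a grid of spacing $h$ with a uniformly random offset, and round $\varphi(s)$ up to a grid point $\psi(s)$. The slots of the window with a common value of $\psi$ form an interval. The expected number of these intervals is at most $1+(L+vN)/h$.

Let $t$ be the last slot of one such interval. Apply (15) to its other slots, where $\varphi(t)\le\psi(s)$, and use $r-u\le r$ for slot $t$. This shows that the sum of $r-u(\gamma(s)e^{\psi(s)-\varphi(s)})$ over the interval is at most $B+r$.

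Each difference $\psi(s)-\varphi(s)$ is uniform on $[0,h)$. Summing over the intervals and taking expectations yields

$$\frac Nh\int_0^h\big(r-U(y)\big)\,dy\le(B+r)\Big(1+\frac{L+vN}h\Big),$$

which is (13). ∎

*Proof of (b):* We adapt the construction of Theorem 1 so that links are reused. In slot $t$, pick a link $j_t$ of largest power among those not picked in the previous $H-1$ slots. A link picked at $t$ *rests* during slots $t,\dots,t+H-1$. A link that is not resting is *exposed*.

Give all links a noise $w\le1/\bar\gamma$, so small that $1/g(t)-w\ge1/((1+\varepsilon)g(t))$ for all $t$. Set $F_{kj_t}(t)=1/g(t)-w$ for exposed $k$, and let all other cross gains be zero. At most $H$ links rest at a time. Every exposed link has $p_k(t)\le p_{j_t}(t)$, and hence SINR at most $(1+\varepsilon)g(t)$.

It remains to exhibit a benchmark. Let $\tau_k(t)$ be the distance from $t$ to the nearest slot in which $k$ is picked, or $\infty$ if there is none. Set

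$$\ln q_k(t)=\min\{h,\ v\tau_k(t)\}.$$

This obeys the slew constraint, and $q_{j_t}(t)=1$. Under $\mathbf q$, an exposed link therefore has SINR $q_k(t)g(t)$. A resting link receives service at least $r+\theta$, so a complete rest has deficit at most $-B$.

Consider an interval during which $k$ is exposed, and let $t_0\le\infty$ be the next slot in which it is picked. Any earlier pick is at distance at least $H\ge h/v$. Thus $\ln q_k(t)=\min\{h,v(t_0-t)\}$ on the interval.

Set aside the at most $m-1$ slots with $t_0-t<m$. Cut the remainder into blocks of $m$ consecutive slots, setting aside at most $m-1$ more. The slots set aside have total deficit at most $2(m-1)r$.

The function $D=[r-U]_+$ is nonincreasing and vanishes on $[h,\infty)$. If $t_0=\infty$, every block has deficit at most $0$. Otherwise, a block that ends at $t'$ has deficit at most

$$mD\big(v(t_0-t')\big)\le\frac1v\int_{v(t_0-t'-m)}^{v(t_0-t')}D(y)\,dy.$$

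These ranges do not overlap for distinct blocks. By (14), the exposed interval has deficit at most $B$.

In a general interval, resting slots have negative deficit, and successive exposed pieces are separated by a complete rest. Its deficit is therefore also at most $B$. ∎

For the Shannon rate $u(\gamma)=\ln(1+\gamma)$, the theorem determines the optimal throughput. For $0<\rho\le r$, put

$$\mathcal A(\rho)=\int_0^{h(\rho)}\Big[r-\ln\big(1+e^y(e^\rho-1)\big)\Big]dy,\qquad h(\rho)=\ln\frac{e^r-1}{e^\rho-1}.$$

This is the area for a constant SINR with rate $\rho$. The function $\mathcal A$ decreases continuously and strictly from $\infty$ to $0$. We denote its inverse by $\rho^*$. At the upper limit of integration the integrand vanishes with slope $-(1-e^{-r})$, so

$$r-\rho^*(a)\sim\sqrt{2(1-e^{-r})\,a}\qquad\text{as }a\downarrow0. \tag{16}$$

**Corollary 1.** *Let $V_T$ be the best guarantee on the average Shannon rate under (3), among randomized centralized policies. It is attained by (LC). For fixed $r$ and $R$, the following hold.*

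*(a) If $v>0$ and $B$ are fixed and $h(\rho^*(vB))\le L$, then*

$$\rho^*\big(v(B+r)\big)\le\liminf_{T\to\infty}V_T\le\limsup_{T\to\infty}V_T\le\rho^*(vB).$$

*(b) If $v=0$ and $B$ may depend on $T$, then $V_T\to r$ if and only if $B=o(T)$. If in addition $B\to\infty$, the minimax regret satisfies*

$$T\,(r-V_T)\sim\sqrt{2(1-e^{-r})\,B\,T\ln R}.$$

*Proof:* The average rate is a concave score, so (LC) is optimal by Theorem 1.

For $y\ge0$, the map $z\mapsto\ln(1+e^y(e^z-1))$ is increasing and concave on $[0,\infty)$. Suppose that a link has average rate at most $\rho<r$ under (LC). Jensen's inequality gives $U(y)\le\ln(1+e^y(e^\rho-1))$, and (13) then gives

$$\mathcal A(\rho)\le(B+r)\Big(v+\frac{L+h(\rho)}T\Big). \tag{17}$$

In case (a), (17) fails for large $T$ whenever $\rho<\rho^*(v(B+r))$. This proves the lower bound. For the upper bound, apply Theorem 3(b) to (LC), with $m=1$ and $g=e^{\rho^*(vB)}-1$. The rate averaged over links and slots is at most

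$$\ln\big(1+(1+\varepsilon)g\big)+\frac HK\ln\Big(1+\frac Rw\Big),$$

and $w$ does not depend on $K$. Let $K\to\infty$ and then $\varepsilon\downarrow0$.

In case (b), suppose first that $B=o(T)$, and take $\rho=\rho^*((1+\varepsilon)(B+r)L/T)$. Then $h(\rho)\to0$, so (17) fails for large $T$. Hence $V_T\ge\rho$.

For the converse, let $B$ be arbitrary and put

$$\lambda=\frac L{T+1},\qquad g=e^{\rho^*(\lambda B)}-1,\qquad J(t)=\frac{e^{\lambda t}}g.$$

For each $t\le T+1$, the constant power $e^{\lambda t}\le R$ has SINR $ge^{\lambda(t-s)}$ in slot $s<t$. The positive parts of its deficits in these slots sum to at most $\mathcal A(\rho^*(\lambda B))/\lambda=B$. Continuing with interference $1/\bar\gamma$ from slot $t$ on gives a $t$-witness. Thus $J\in\mathcal J$ and $\Gamma_t(J)\le g$, so (5) gives

$$V_T\le\rho^*\Big(\frac{BL}{T+1}\Big).$$

The two bounds and (16) prove (b). ∎

The extension to several carriers was proposed in [6]. For the network comparison, it fails already with two.

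**Corollary 2.** *Suppose that there are two carriers, each governed by (1) and each with powers in $[1,R]$. Let the specification require constant powers and a total Shannon rate of at least $r$ in every slot. For every $T$, no centralized policy guarantees, uniformly in $K$, an average total rate above*

$$2\ln\Big(1+\frac{e^r-1}R\Big).$$

*Proof:* Let $q(t)$ and $J(t)$ have one entry per carrier, and define $\pi_t$ entrywise. Repeat the proof of Theorem 1(c), removing in each slot one random set per carrier. Each set has its own witness and interferes on its own carrier only. Removed links hear only noise from then on, so feasibility, (7) and (8) are unchanged.

Take $J\equiv R/(e^r-1)$ on both carriers. The constant allocations $(R,1)$ and $(1,R)$ both meet the specification. Hence $\pi_t(J)=(1,1)$ for all $t$, and Jensen's inequality gives the bound. ∎

This bound tends to $0$ as $R$ grows. With one carrier, the same requirement is the case $v=B=0$ of Corollary 1, where the guarantee tends to $r$.

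## IV. Numerical Examples

The figures below are evaluations of the formulas of Section III, not simulations.

Take a power range of 60 dB, so that $R=10^6$. Under the hindsight specification, (LC) has ratio at most $1+\ln R\approx14.8$ over long horizons, whatever the network size. The centralized policy of Theorem 2(b) has ratio at most $1.51$ for $K=4$ and $2.70$ for $K=100$. A constant noise equal to $R$ already forces the ratio $1+\ln R$ on (LC). The restriction to large networks in our optimality results therefore cannot be dropped.

Bounded queues give much smaller losses. Take $r=1$ nat per slot, $B=20$ nats and $v=10^{-4}$. By Corollary 1(a), the optimal long-run guarantee lies between $0.948$ and $0.951$ nats per slot. Thus (LC) loses about 5% of the traffic, and no centralized controller can avoid this loss in large networks. For deterministic controllers, the relevant scale is $K\gg H\approx800$, independently of the horizon.

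## V. Conclusions

In static networks, local power control does as well as a central planner. We showed that this remains true in the minimax sense for large networks with arbitrarily varying channels, provided that the planner must also act causally. The optimal rule is explicit, and it reduces the network problem to the single-link formula (5). We also found the cost of not knowing the future: a ratio of $1+\ln R$ against fixed profiles in large networks, a centralized ratio of $(\ln K)/e+O(1)$ when the power range is very large, and an area law against benchmarks with bounded queues.

Our policies assume exact SINR measurements and a known specification, and our lower bounds use gains that need not come from a path-loss geometry. Relaxing these assumptions, and determining $C(K,R)$ between its two extreme regimes, remain open.
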